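\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\cC{\mathcal{C}}
\def\cV{\mathcal{V}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\numberwithin{equation}{section}

\begin{document}
\title{A sharp threshold criterion for intersections of\\ random copies of a subset of the cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take a proper subset $K$ of $\{-1,1\}^N$ and intersect its images under a Poisson number of independent uniform isometries. For which $K$ does the intersection become empty at a sharp threshold? A half cube gives the Ising perceptron, and a clause gives random $k$-SAT. We show that the threshold is sharp whenever, inside each parity class, $K$ has measure bounded below on both sides of every coordinate and of every product of two coordinates. Nothing else is assumed about $K$. Conversely, when this condition fails, one can delete $o(2^N)$ points of $K$ so that the threshold is not sharp.
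\end{abstract}

\section{Introduction}
Let $\mu$ be the uniform probability measure on $\Sigma_N=\{-1,1\}^N$. Let $G_N$ be the isometry group of $\Sigma_N$, generated by sign changes and permutations of coordinates, and let $\omega_\lambda$ consist of a Poisson$(\lambda)$ number of independent uniform elements of $G_N$. For $K\subsetneq\Sigma_N$ put
\begin{equation}
U_\lambda:=\bigcap_{g\in\omega_\lambda}gK\,,
\end{equation}
and for $\theta\in(0,1)$ let $\lambda_K(\theta)$ be the value of $\lambda$ at which $\P(U_\lambda=\varnothing)=\theta$. A sequence $K_N\subsetneq \Sigma_N$ has a \emph{sharp threshold} if $\lambda_{K_N}(1-\epsilon)/\lambda_{K_N}(\epsilon)\to1$ for every $\epsilon\in(0,1/2)$.

The half cube $K=\{x:\sum_ix_i\ge\kappa\sqrt N\}$ gives the Ising perceptron under Bernoulli disorder, whose threshold was shown to be sharp by Xu \cite{Xu}. Much of his argument uses only the symmetries of the cube. This raises the question of which other sets can replace the half cube.

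Our answer is that all sets can, apart from three kinds of linear obstruction. Write $\chi_S(x)=\prod_{i\in S}x_i$ and $\chi=\chi_{[N]}$. The parity classes $\Sigma_N^\pm=\{\chi=\pm1\}$ are called \emph{flats of type $0$}. For $j=1,2$, a \emph{flat of type $j$} is a set $\{\chi=s,\ \chi_S=s'\}$ with $|S|=j$ and $s,s'\in\{-1,1\}$. Define
\begin{equation}
\eta_j(K):=\min\{\mu(K\cap F):F\text{ a flat of type }j\},\qquad \eta(K):=\min\{\eta_1(K),\eta_2(K)\}\,.
\end{equation}

\begin{thm}\label{thm:main}
For all $\eta,\epsilon\in(0,1/2)$ there is $N_0$ such that, for $N\ge N_0$, every $K\subsetneq\Sigma_N$ with $\eta(K)\ge\eta$ satisfies
\begin{equation}\label{eq:main}
\frac{\lambda_K(1-\epsilon)}{\lambda_K(\epsilon)}\le1+\epsilon\,.
\end{equation}
\end{thm}

Up to sets of vanishing measure, the hypothesis is also necessary.

\begin{thm}\label{thm:iff}
For a sequence $K_N\subsetneq\Sigma_N$, the following are equivalent.
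\begin{enumerate}
\item[(i)] $\liminf_N\eta(K_N)>0$.
\item[(ii)] Every sequence $K'_N\subsetneq\Sigma_N$ with $\mu(K_N\triangle K'_N)\to0$ has a sharp threshold.
\item[(iii)] Every sequence $K'_N\subset K_N$ with $\mu(K_N\setminus K'_N)\to0$ has a sharp threshold.
\end{enumerate}
\end{thm}

The perturbation cannot be dropped from this statement. If $\kappa\to\infty$ slowly enough, the half cubes have $\eta\to0$ and still have a sharp threshold.

The proof of Theorem \ref{thm:main} needs a linear lower bound on the threshold in the same generality.

\begin{thm}\label{thm:linear}
For every $\eta>0$ there is $C$ such that, if $\eta_1(K)\ge\eta$ and $g_1,\dots,g_M$ are independent and uniform in $G_N$, then
\[
\P(g_1K\cap\dots\cap g_MK=\varnothing)\le CM/N\,.
\]
\end{thm}

For sets with some symmetry, only the parity condition remains.

\begin{cor}\label{cor}
If each $K_N\subsetneq\Sigma_N$ is invariant under a transitive group of permutations of the coordinates and $\liminf_N\eta_0(K_N)>0$, then $(K_N)$ has a sharp threshold.
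\end{cor}
\begin{proof}
Let $f$ be the indicator of $K_N\cap\Sigma_N^\pm$. The orbit of a set $S$ of size $1$ or $2$ has at least $N/2$ members, so $|\hat f(S)|\le N^{-1/2}$ by Parseval's identity. Thus $2\eta(K_N)\ge\eta_0(K_N)-N^{-1/2}$.
\end{proof}

\subsection{Perceptrons and constraint satisfaction}
For the Ising perceptron at $\kappa=0$, Kim and Roche \cite{KR} and Talagrand \cite{Ta} showed that the threshold has order $N$. Xu \cite{Xu} extended this to all $\kappa$ and proved sharpness. Nakajima and Sun \cite{NS} proved sharpness for a large family of $\{0,1\}$-valued activations and for more general disorder. On the value of the threshold, see Ding and Sun \cite{DS}, Huang \cite{Hu} and Shmalo \cite{Sh}. In these models a constraint depends on one linear form.

At the other extreme, $K$ depends on a bounded number of coordinates. Friedgut \cite{Fr} proved sharpness for $k$-SAT, and Carenini \cite{Ca} recently obtained a polynomially small window. Creignou and Daud\'e \cite{CD04,CD09} and Istrate \cite{Is} showed that a nontrivial fixed family of Boolean predicates has a sharp threshold unless a predicate forces the value of a variable or forces two variables to differ.

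Theorem \ref{thm:main} extends this criterion, for a single predicate with random signs, to predicates that depend on $N$ in an arbitrary way. It covers half cubes, clauses of any width $2\le k\le N$, and majorities of any number $3\le r\le N$ of coordinates. Corollary \ref{cor} covers arbitrary $N$-dependent activations, tribes, iterated majorities and graph properties, provided both parity classes carry mass bounded below. Unlike the results for particular models, ours gives no explicit rate. We do not treat Gaussian disorder or mixtures of predicates.

\subsection{Tools}
Let $f:\{0,1\}^n\to\{0,1\}$ be increasing, and let $X$ have independent Bernoulli$(p)$ coordinates. A set $S\subset[n]$ is \emph{$(1-\delta)$-boosting} if $\E_p[f(X)\mid X_i=1\text{ for all } i\in S]\ge1-\delta$. We use Xu's refinement of a theorem of Hatami \cite{Ha}, which continues the work of Friedgut and Bourgain \cite{Fr}. The total influence is expressed here through the Margulis--Russo formula.

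\begin{thmx}[{\cite[Proposition 1.4]{Xu}}]\label{thm:boost}
For all $A,\delta,\epsilon>0$ there is $k$ with the following property. If $p\le1/2$ and $p(1-p)\frac{d}{dp}\E_pf\le A$, then with probability at least $\E_pf-\epsilon$ the set $\{i:X_i=1\}$ contains a $(1-\delta)$-boosting set of size at most $k$.
\end{thmx}

We also use a special case of Esseen's concentration inequality.

\begin{thmx}[\cite{Es}]\label{thm:esseen}
There is an absolute constant $C$ such that for all $v\in\R^n$, $u\in\R$ and $s>0$,
\[
\mu(|v\cdot x-u|\le s)^2\sum_i\min(v_i^2,s^2)\le Cs^2\,.
\]
\end{thmx}

Two standard facts can be found in \cite{OD}. Bonami's inequality says that $\|f\|_p\le(p-1)^{d/2}\|f\|_2$ if $p\ge2$ and $f:\Sigma_n\to\R$ has degree at most $d$. Writing $\hat A$ for the Fourier transform of $\one_A$, the level-one inequality says that
\begin{equation}\label{eq:level1}
\sum_i\hat A(\{i\})^2\le2\mu(A)^2\log(1/\mu(A))\,.
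\end{equation}

\section{Proof Outline}\label{sec:outline}
As in \cite{Fr,Xu}, a threshold that is not sharp yields a boosting set, and we reach a contradiction by imitating that set with few random copies of $K$. Friedgut's imitation uses a subcube of bounded codimension in the complement of $K$. Xu's uses the fact that half cubes with nearby centers almost coincide. A general set has neither property.

Instead, we approximate $K$ from one side by a set $K^*$ that depends only on $\chi$ and boundedly many coordinates. The set $K^*$ may be much larger than $K$. We show that it nevertheless boosts equally well, imitate the boosting set using $K^*$, and then return to $K$. This section states the lemmas, and their longer proofs come later.

\subsection{Finding a boosting set}
Fix $\eta,\epsilon$. Suppose that $N$ is large, that $\eta(K)\ge\eta$, and that \eqref{eq:main} fails. Constants and $o(1)$ terms will never depend on $K$. Put
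\[
U^+_\lambda:=U_\lambda\cap\Sigma_N^+,\qquad \Theta(\lambda):=\P(U_\lambda^+=\varnothing),\qquad\delta:=\epsilon/30\,.
\]
Let $G_N^+$ be the subgroup of index two that preserves $\Sigma_N^+$. The letter $h$ always denotes a uniform element of this subgroup, independent of everything else. The law of $U_\lambda^+$ is $G_N^+$-invariant.

\begin{lemma}\label{lem:boost}
There are $c,\mu_0\in(0,1)$ and $k\ge1$, depending only on $(\eta,\epsilon)$, and $\lambda_*\le N/\mu_0$, such that $\mu(K^c)\ge\mu_0$,
\begin{equation}\label{eq:slack}
\Theta(\lambda_*+2cN)\le1-\epsilon/2\,,
\end{equation}
and the following holds. With probability at least $\epsilon/2$, $\omega_{\lambda_*}$ contains a set $\{g_1,\dots,g_m\}$ with $1\le m\le k$ which, regarded as fixed, satisfies
\begin{equation}\label{eq:boost}
\P(U^+_{\lambda_*}\cap W=\varnothing)\ge1-\delta,\qquad W:=g_1K\cap\dots\cap g_mK\,.
\end{equation}
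\end{lemma}
\begin{proof}
Let $\lambda_0=\lambda_K(\epsilon)$. Then $\Theta(\lambda_0)\ge\epsilon$, and $\Theta((1+\epsilon)\lambda_0)\le1-\epsilon/2$ by symmetry between the parity classes. The mean value theorem gives $\lambda_*\in[\lambda_0,(1+\epsilon/2)\lambda_0]$ with $\lambda_*\Theta'(\lambda_*)\le3/\epsilon$. Theorem \ref{thm:linear} gives $\epsilon\le C\lambda_0/N$, and \eqref{eq:slack} follows.

By the first moment, $\epsilon/2\le2^Ne^{-\lambda_*\mu(K^c)}$. Hence $\lambda_*\le N/\mu(K^c)\le N2^N$. Each $g$ therefore occurs in $\omega_{\lambda_*}$ independently with probability $p=1-e^{-\lambda_*/|G_N|}\le1/2$, and $p(1-p)\,d\Theta/dp=p|G_N|\Theta'(\lambda_*)\le3/\epsilon$. Theorem \ref{thm:boost} gives $k$ and \eqref{eq:boost}. We have $m\ge1$ by \eqref{eq:slack}.

By \eqref{eq:slack} and \eqref{eq:boost}, $U^+_{\lambda_*}$ is nonempty and disjoint from $W$ with probability at least $\epsilon/4$. Given that it is nonempty, a uniform point of it is uniform in $\Sigma_N^+$. So $\epsilon/4\le2k\mu(K^c)$, and we may take $\mu_0=\epsilon/(8k)$.
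\end{proof}

\subsection{Thick sets}
\begin{defn}
For $J\subsetneq[N]$, a \emph{$J$-cell} is a set obtained by fixing $\chi(x)$ and $x_J=(x_i)_{i\in J}$. A set $A$ is \emph{$(\gamma,D)$-thick} in a $J$-cell $Q$ if $\mu(A\mid Q')\ge\gamma$ for every cell $Q'\subset Q$ obtained by fixing at most $D$ further coordinates.
\end{defn}

\begin{lemma}\label{lem:reg}
For all $\gamma,D$ there is $r\ge1$ such that, for large $N$, every $K\subset\Sigma_N$ admits a set $J$ with $|J|\le r$ and the following property. The union $K^*$ of the $J$-cells in which $K$ is $(\gamma,D)$-thick satisfies $\mu(K\setminus K^*)\le3\gamma$.
\end{lemma}
\begin{proof}
We use the usual energy increment, starting from $J=\varnothing$. Call a cell bad if $K$ has density at least $2\gamma$ in it but is not thick in it. If the bad cells have total measure at most $\gamma$, we are done. Otherwise choose in each bad cell a subcell $Q'$ that violates thickness, and add its coordinates to $J$. This increases $\|\E[\one_K\mid\chi,x_J]\|_2^2$ by at least $\gamma^32^{-D}$, so it can happen only boundedly often.
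\end{proof}

The next lemma is the reason that $K$ may be replaced by $K^*$. It is proved in Section \ref{sec:thick}. For a subcube in place of $U$, it is a form of the ``It Ain't Over Till It's Over'' theorem of Mossel, O'Donnell and Oleszkiewicz \cite{MOO}.

\begin{lemma}\label{lem:hit}
For all $\gamma,\delta,\beta\in(0,1)$ there is $D$ such that the following holds for large $n$. If $W,U\subset\Sigma_n^+$, $W$ is $(\gamma,D)$-thick in $\Sigma_n^+$, and $|U|\ge e^{\beta n}$, then $\P(U\cap hW=\varnothing)\le\delta$.
\end{lemma}

\subsection{Admissible sets}
Fix an integer $B$, and write $gS$ for the image of $S\subset[N]$ under the permutation underlying $g$. Choose $H\subset[N]$ that contains every $S$ with
\begin{equation}\label{eq:H}
|S|\le k+B\quad\text{and}\quad\max\{|\hat K(S)|,|\hat K([N]\setminus S)|\}\ge N^{-1/(20k)}\,.
\end{equation}
By Parseval's identity we can do so with $2\le|H|=O(N^{1/(10k)})$, while also including any prescribed set of bounded size. Let $\phi:=\E[\one_K\mid\chi,x_H]$.

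\begin{defn}
A set of at most $k$ elements of $G_N$ is \emph{admissible} if each nonempty subset $\{g_1,\dots,g_m\}$ of it satisfies
\begin{equation}\label{eq:adm1}
|g_1H\cup\dots\cup g_mH|\ge m(|H|-1)
\end{equation}
and, for every cell $Q$ with at most $B$ fixed coordinates,
\begin{equation}\label{eq:adm2}
\Big|\mu\Big(\bigcap_ag_aK\,\Big|\,Q\Big)-\E\Big[\prod_a\phi(g_a^{-1}x)\,\Big|\,x\in Q\Big]\Big|\le\frac1{\log N}\,.
\end{equation}
\end{defn}

\begin{lemma}\label{lem:adm}
With probability $1-o(1)$, every subset of $\omega_{\lambda_*}$ of size at most $k$ is admissible.
\end{lemma}

\begin{lemma}\label{lem:struct}
Let $J\subset H$ and $k|J|+D\le B$. Let $K^*$ be a union of $J$-cells in which $K$ is $(\gamma,D+k)$-thick, with $\mu(K\setminus K^*)<\eta$. For an admissible set $\{g_1,\dots,g_m\}$, put
\begin{equation}\label{eq:Wstar}
V:=\bigcup_ag_aJ,\qquad W^*:=\Sigma_N^+\cap\bigcap_ag_aK^*\,.
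\end{equation}
For large $N$, $W^*$ is a nonempty union of $V$-cells, and $\bigcap_ag_aK$ is $(\gamma^k/2,D)$-thick in each of them.
\end{lemma}

Both lemmas are proved in Section \ref{sec:adm}.

\subsection{Imitating a boosting set}
The sets $g_aJ$ may overlap, whereas independent copies typically do not. The following lemma, proved in Section \ref{sec:sim}, removes the overlaps. It matters that $k'$ and $c_1$ do not depend on $r$.

\begin{lemma}\label{lem:sim}
For all $k,d\ge1$ there are $k'$ and $c_1>0$ such that the following holds for each $r$ and all large $N$. Let $K^*$ be a union of $J$-cells with $|J|\le r$. Let $m\le k$, suppose that at most $k$ coordinates lie in more than one of $g_1J,\dots,g_mJ$, and define $W^*$ by \eqref{eq:Wstar}. Let $Q\subset\Sigma_N^+$ be a cell with $d$ fixed coordinates. If a fixed set $U\subset\Sigma_N^+$ satisfies
\begin{equation}\label{eq:simhyp}
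\P(U\cap hW^*=\varnothing)\ge1/2\quad\text{and}\quad\P(U\cap hQ=\varnothing)\ge1/2\,,
\end{equation}
then, for independent uniform $g'_1,g'_2,\dots\in G_N$,
\begin{equation}\label{eq:simcon}
\P(U\cap g'_1K^*\cap\dots\cap g'_{k'}K^*=\varnothing)\ge c_1\,.
\end{equation}
\end{lemma}

We return from $K^*$ to $K$ by the argument of \cite[Lemma 2.14]{Xu}.

\begin{lemma}\label{lem:clean}
For all $k',c_1,c$ there is $\gamma>0$ such that, if $\mu(K\setminus K^*)\le3\gamma$ and \eqref{eq:simcon} holds, then $U\cap\bigcap_{i\le cN/2}g_i'K=\varnothing$ with probability $1-o(1)$, uniformly in $U$.
\end{lemma}
\begin{proof}
Form $b=\lfloor cN/(2k')\rfloor$ batches of $k'$ indices. With probability $1-o(1)$, the event in \eqref{eq:simcon} occurs for at least $c_1b/2$ batches. A surviving point of $U$ then lies in $g'_i(K\setminus K^*)$ for at least $c_1b/2$ indices $i\le bk'$. The expected number of points with this property is at most $2^{N+bk'}(3\gamma)^{c_1b/2}$, which is $o(1)$ for small $\gamma$.
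\end{proof}

\section{Proof of Theorem \ref{thm:main}}
We keep the assumptions of Section \ref{sec:outline} and begin by fixing the constants. Let $\beta=c\mu_0/3$. For $\gamma\in(0,1)$, let $D(\gamma)$ be given by Lemma \ref{lem:hit} for $(\gamma^k/2,\delta,\beta)$, and let $r(\gamma)$ be given by Lemma \ref{lem:reg} for $(\gamma,D(\gamma)+k)$. Put $\gamma_0=\eta/4$ and $d=kr(\gamma_0)$. Take $k',c_1$ from Lemma \ref{lem:sim}, and then $\gamma_1\le\gamma_0$ from Lemma \ref{lem:clean}. Finally let $B=\max_{i=0,1}(kr(\gamma_i)+D(\gamma_i))$.

For $i=0,1$, let $J_i$ and $K_i^*$ be given by Lemma \ref{lem:reg} for $(\gamma_i,D(\gamma_i)+k)$, and choose $H\supset J_0\cup J_1$. By Lemmas \ref{lem:boost} and \ref{lem:adm}, some admissible set $\{g_1,\dots,g_m\}$ satisfies \eqref{eq:boost}. Fix it, and define $V_i$ and $W_i^*$ by \eqref{eq:Wstar}.

We claim that for every fixed $U\subset\Sigma_N^+$ and $i=0,1$,
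\begin{equation}\label{eq:replace}
\P(U\cap hW=\varnothing)\le\P(|U\cap hW_i^*|\le e^{2\beta N})+\delta\,.
\end{equation}
Condition on the images and signs that $h$ assigns to the coordinates in $V_i$. This determines $hQ$ for every $V_i$-cell $Q$. If $|U\cap hW_i^*|>e^{2\beta N}$, choose such a cell $Q\subset W_i^*$ with $|U\cap hQ|\ge e^{\beta N}$. Both $Q$ and $hQ$ are parity classes of subcubes of dimension $N-|V_i|$. The induced map between these subcubes is uniform among the isometries taking $Q$ to $hQ$. By Lemmas \ref{lem:struct} and \ref{lem:hit}, $h(W\cap Q)$ meets $U$ with conditional probability at least $1-\delta$. This proves \eqref{eq:replace}.

Average \eqref{eq:replace} over $U=U^+_{\lambda_*}$. By invariance and \eqref{eq:boost}, $|U^+_{\lambda_*}\cap W_i^*|\le e^{2\beta N}$ with probability at least $1-2\delta$. When $\lambda$ increases by $cN$, a given point survives with probability at most $e^{-3\beta N}$. Hence $U':=U^+_{\lambda_*+cN}$ satisfies
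\begin{equation}\label{eq:Uprime}
\P(U'\cap W_i^*=\varnothing)\ge1-3\delta,\qquad i=0,1\,.
\end{equation}

By Lemma \ref{lem:struct}, $W_0^*$ contains a cell $Q$ with $d$ fixed coordinates. By \eqref{eq:Uprime}, invariance and Markov's inequality, with probability at least $1-12\delta$ the realization of $U'$ satisfies \eqref{eq:simhyp} for this $Q$ and $W^*=W_1^*$. By \eqref{eq:adm1}, at most $k$ coordinates lie in more than one $g_aJ_1$. So Lemmas \ref{lem:sim} and \ref{lem:clean} apply to such a realization, with $K^*=K_1^*$. A further increase of $\lambda$ by $cN$ supplies at least $cN/2$ new copies with probability $1-o(1)$. Therefore
\[
\Theta(\lambda_*+2cN)\ge1-12\delta-o(1)>1-\epsilon/2\,,
\]
which contradicts \eqref{eq:slack}.\qed

\section{Properties of admissible sets}\label{sec:adm}
\begin{proof}[\bf Proof of Lemma \ref{lem:adm}]
Since $\lambda_*=O(N)$, it is enough to show that $m\le k$ independent uniform elements violate \eqref{eq:adm1} or \eqref{eq:adm2} with probability $o(N^{-m})$.

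Reveal the $m|H|$ images of the coordinates in $H$ one at a time. Each repeats an earlier image with conditional probability at most $2k|H|/N$. A violation of \eqref{eq:adm1} needs $m+1$ repetitions, so it has probability $O((|H|^2/N)^{m+1})=O(N^{2/5-m-1})$.

For \eqref{eq:adm2}, let $u=\one_K-\phi$, and replace the factors $\one_K$ by $\phi$ one at a time. The difference in \eqref{eq:adm2} becomes a sum of $m$ terms $\mu(Q)^{-1}\E_x[u(g_a^{-1}x)\Gamma(x)]$, where $|\Gamma|\le1$ and $\Gamma$ is independent of $g_a$. Condition on $\Gamma$, and let $y\in\Sigma_N$ list the signs of $g_a$. Then
\[
\E_x[u(g_a^{-1}x)\Gamma(x)]=\sum_S\hat u(S)\hat\Gamma(g_aS)\chi_S(y)\,.
\]
The terms with $k+B<|S|<N-k-B$ have a sum with second moment at most $\binom N{k+B+1}^{-1}$. For every other $S$ we have $|\hat u(S)|\le N^{-1/(20k)}$, by \eqref{eq:H} and because $\hat u(S)=0$ when $S$ or its complement lies in $H$. Given the permutation, these other terms sum to $f_1(y)+\chi(y)f_2(y)$, where $f_1,f_2$ have degree at most $k+B$ and $L^2$ norm at most $N^{-1/(20k)}$.

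Apply Chebyshev's inequality to the first sum, and Bonami's inequality with a large fixed exponent to $f_1$ and $f_2$. We find that \eqref{eq:adm2} fails for a given $Q$ with probability $O(N^{-k-B-1}\log^2N)$. There are $O(N^B)$ choices of $Q$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:struct}]
Clearly $W^*$ is a union of $V$-cells. Let $I$ be the set of coordinates lying in more than one $g_aH$, so that $|I|\le k$ by \eqref{eq:adm1}. Let $Q'$ be obtained from a $V$-cell of $W^*$ by fixing at most $D$ more coordinates, and condition further on $x_I$. The functions $\phi(g_a^{-1}x)$ now depend on disjoint sets of free coordinates. These sets do not exhaust the free coordinates, so the parity condition has no effect and the functions are independent.

Since $g_bJ\cap g_aH\subset I$ for $b\neq a$, at most $D+k$ coordinates of $g_a(H\setminus J)$ are fixed. So each of these functions has mean at least $\gamma$. Averaging over $x_I$ and using \eqref{eq:adm2} gives $\mu(\bigcap_ag_aK\mid Q')\ge\gamma^k/2$.

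To see that $W^*\ne\varnothing$ we argue as for bounded arity \cite{CD04,Is}. Regard $\Sigma_N^+\cap g_aK^*$ as a constraint on the coordinates in $g_aH$. Since $\mu(K\setminus K^*)<\eta$, the set $K^*$ meets every flat of type $1$ or $2$. Hence each constraint allows both values of any one coordinate, and excludes at most one of the four patterns on any two coordinates.

Join $a$ to each coordinate in $g_aH$. By \eqref{eq:adm1}, no component of this bipartite graph has more edges than vertices, so each component has at most one cycle. On a cycle $v_1,a_1,v_2,a_2,\dots,v_l,a_l$, give $x_{v_i}$ the value opposite to the one it has in the pattern on $(v_i,v_{i+1})$ excluded by $a_i$, if there is such a pattern. All constraints on the cycle can then be satisfied. Proceeding outwards from the cycle, or from any root in an acyclic component, each new constraint has at most one coordinate already chosen and can be satisfied too. Finally, adjust the parity with a coordinate outside $\bigcup_ag_aH$.
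\end{proof}

\section{Properties of thick sets}\label{sec:thick}
For $z\in\Sigma_n$ with $\rho=n^{-1}\sum_iz_i$, let $P_j(\rho)$ be the average of $\chi_S(z)$ over $|S|=j$. This is a normalized Krawtchouk polynomial. Suppose that $w$ vanishes outside $\Sigma_n^+$, and that $x,y\in\Sigma_n^+$ have overlap $\rho=x\cdot y/n$. Averaging over $G_n$, where elements outside $G_n^+$ contribute zero, gives
\begin{equation}\label{eq:kernel}
\E[w(h^{-1}x)w(h^{-1}y)]=2\sum_S\hat w(S)^2P_{|S|}(\rho)\,.
\end{equation}
In this situation $\hat w([n]\setminus S)=\hat w(S)$ and $P_{n-j}(\rho)=P_j(\rho)$. We need three standard estimates.

\begin{lemma}\label{lem:kraw}
There is an absolute constant $C$ such that
\begin{enumerate}
\item[(a)] $P_j(\rho)=\rho^j+O_j(1/n)$;
\item[(b)] $|P_j(\rho)|\le C\sqrt j\,e^{-j(1-|\rho|)/2}$ for $1\le j\le n/2$;
\item[(c)] $|P_j(\rho)|\le C(\rho^2+1/n)$ for $2\le j\le n/2$.
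\end{enumerate}
\end{lemma}
\begin{proof}
Multiplication by $\sum_iz_i$ gives $(n-j)P_{j+1}=n\rho P_j-jP_{j-1}$, and (a) follows.

Let $p=j/n$. The coefficient of $t^j$ in $\prod_i(1-p+pz_it)$ is $\P(\mathrm{Bin}(n,p)=j)P_j(\rho)$, and this probability is at least $1/(C\sqrt j)$. On $|t|=1$ we have $|1-p+pz_it|^2=1-2p(1-p)(1-z_i\operatorname{Re}t)$. So the product has modulus at most $e^{-j(1-|\rho|)/2}$, which proves (b).

For (c) we may assume $|\rho|\le1/2$. The recurrence gives the cases $j=2,3$. It also gives $|P_{j+1}|\le\max(|P_j|,|P_{j-1}|)$ for $j\le n/4$. For $j\ge n/4$, use (b).
\end{proof}

We first treat subcubes, by a variant of the martingale method of Eldan, Wigderson and Wu \cite{EWW}.

\begin{lemma}\label{lem:restrict}
For all $\gamma,\delta,q\in(0,1)$ there are $\zeta>0$ and $D$ such that the following holds for large $n$. Suppose that $W\subset\Sigma_n$ has density at least $\gamma$ in every subcube of codimension at most $D$. If $\cC$ is a uniform subcube of a given codimension at most $qn$, then $\P(\mu(W\mid\cC)\le\zeta)\le\delta$.
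\end{lemma}
\begin{proof}
Write $\one_W=f_1+f_2$, where $f_1$ is the part of degree at most $l$. Let $J=\{i:\|\partial_if_1\|_2^2>\tau\}$. Since $\sum_i\|\partial_if_1\|_2^2\le l$, we have $|J|\le D:=\lceil l/\tau\rceil$.

Reveal first the fixed coordinates of $\cC$ that lie in $J$, with their values. Then reveal the others one at a time in uniformly random order. This gives subcubes $\cC_0\supset\dots\supset\cC_n=\cC$, where the sequence is constant once it reaches $\cC$. The densities $m_t=\mu(W\mid\cC_t)$ form a martingale with $m_0\ge\gamma$. Split its increments as $\Delta_t=\Delta_t^1+\Delta_t^2$ according to $f_1+f_2$.

Orthogonality of increments gives $\sum_t\E(\Delta_t^2)^2\le\E\big[\E[f_2\mid\cC]^2\big]\le q^l$. The inequalities of Jensen and Bonami give $\sum_t\E(\Delta_t^1)^4\le\sum_{i\notin J}\|\partial_if_1\|_4^4\le9^ll\tau$. Thus, for any $\zeta\in(0,1)$, we can choose $l$ and then $\tau$ so that
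\begin{equation}\label{eq:jumps}
\log(4/\zeta)\sum_t\P(|\Delta_t|>\zeta/2)\le1\,.
\end{equation}

Put $L_t=\log(4/(m_t+\zeta))$. The next coordinate is uniform among at least $(1-q)n/2$ choices. By \eqref{eq:level1} and the monotonicity of $s^2\log(4/s)$ on $[0,2]$,
\[
\E[\Delta_t^2\mid\cC_0,\dots,\cC_t]\le\frac{4}{(1-q)n}(m_t+\zeta)^2L_t\,.
\]
Given that coordinate, $\Delta_t$ has a uniform sign. If $|\Delta_t|\le\zeta/2$, the average of $L_{t+1}-L_t$ over this sign is $-\frac12\log(1-u^2)\le u^2$, where $u=\Delta_t/(m_t+\zeta)$. Therefore
\[
\E L_{t+1}\le\Big(1+\frac4{(1-q)n}\Big)\E L_t+\log(4/\zeta)\,\P(|\Delta_t|>\zeta/2)\,.
\]
By \eqref{eq:jumps}, $\E L_n\le e^{4/(1-q)}(\log(4/\gamma)+1)$, a bound independent of $\zeta$. Since $m_n\le\zeta$ implies $L_n\ge\log(2/\zeta)$, Markov's inequality gives the result for small $\zeta$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:hit}]
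Choose $q_0=q_0(\beta)\in(0,1)$ so that, for each $x$, at most $e^{\beta n/2}$ points $y$ have $|x\cdot y|>q_0n$. A greedy choice gives at least $e^{\beta n/2}$ points of $U$ with pairwise overlaps in $[-q_0,q_0]$. By Ramsey's theorem they include a family, of size tending to infinity, whose pairwise overlaps all equal $\rho_0+o(1)$ for some $\rho_0\in[-q_0,q_0]$. Let $\nu$ be the uniform measure on this family and $b\in[-1,1]^n$ its mean. Then $|b|^2/n=\rho_0+o(1)$, and $x\cdot b/n=\rho_0+o(1)$ for every $x$ in the family.

Form a random subcube $\cC$ by fixing each coordinate $i$ to the sign of $b_i$, independently with probability $|b_i|$. Let $q=(1+\sqrt{q_0})/2$. Since $\sum_i|b_i|\le(\sqrt{q_0}+o(1))n$, the codimension is at most $qn$ with probability $1-o(1)$, and we condition on this event. Let $\nu'$ be the law of a uniform point of $\cC\cap\Sigma_n^+$. Up to an event of probability $o(1)$ and a change of one coordinate, this point has independent coordinates with means $b_i$.

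It follows that two independent points, each drawn from $\nu$ or from $\nu'$, have overlap $\rho_0+o(1)$ in probability. By Lemma \ref{lem:kraw}(a) and (b), the expression \eqref{eq:kernel} for $w=\one_W$ changes by $o(1)$ when $\rho$ changes by $o(1)$ within $[-q,q]$. Expanding the square, we obtain
\begin{equation}\label{eq:nunu}
\E\big(\nu(hW)-\nu'(hW)\big)^2=o(1)\,.
\end{equation}

Now $\nu'(hW)=2\E_\cC\,\mu(W\mid h^{-1}\cC)$, and $h^{-1}\cC$ is uniform given its codimension. Take $\zeta$ and $D$ from Lemma \ref{lem:restrict} for $(\gamma/2,\delta/3,q)$. By Markov's inequality, with probability at least $1-2\delta/3$ over $h$ we have $\P_\cC(\mu(W\mid h^{-1}\cC)>\zeta)\ge1/2$, and hence $\nu'(hW)\ge\zeta$. By \eqref{eq:nunu}, $\nu(hW)>0$ with probability at least $1-\delta$. As $\nu$ is supported on $U$, the lemma follows.
\end{proof}

\section{Proof of Lemma \ref{lem:sim}}\label{sec:sim}
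We use a blow-up argument, in the spirit of Friedgut's replacement of unit clauses in \cite{Fr}. A \emph{literal} is one of the $2N$ functions $x\mapsto\pm x_i$. Boundedly many coordinates of $h^{-1}x$, viewed as literals, are within $o(1)$ in total variation of independent uniform literals.

Let $I$ be the set of coordinates in more than one $g_aJ$, and let $V_a=g_aJ\setminus I$. The sets $V_a$ are disjoint. On $\Sigma_N^+$, membership in $g_aK^*$ is a predicate $\Phi_a(x_I,x_{V_a})$. Let $\mathcal E$ be a set of size $k^22^k$ containing $[m]\times\{-1,1\}^I\times I$. Take independent uniform literals
\[
\ell_j\ \ (j\in I),\qquad \ell_j^{\sigma,i}\ \ \big(j\in\textstyle\bigcup_aV_a,\ \sigma\in\{-1,1\}^I,\ i\in[d]\big),\qquad u_{i,e}\ \ (i\in[d],\ e\in\mathcal E)\,.
\]

Let $E_1$ be the event that, for every $(\sigma,i)$ and every $x\in U$, some $\Phi_a(\ell_I(x),\ell^{\sigma,i}_{V_a}(x))$ is false. For a single $(\sigma,i)$ this has probability at least $1/3$ by \eqref{eq:simhyp}. Conditioning on $\ell_I$ and using Jensen's inequality gives $\P(E_1)\ge3^{-2^kd}$.

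Let $E_2$ be the event that, for every $(e_1,\dots,e_d)\in\mathcal E^d$, no $x\in U$ has $u_{i,e_i}(x)=-1$ for all $i$. For a single tuple this has probability at least $1/3$, again by \eqref{eq:simhyp}. Applying Jensen's inequality once for each $i$ gives $\P(E_2)\ge3^{-|\mathcal E|^d}$. The events $E_1$ and $E_2$ are independent. On $E_2$, each $x\in U$ has an index $i$ such that $u_{i,e}(x)=1$ for all $e$.

For each triple $(a,\sigma,i)$, consider the constraint
\begin{equation}\label{eq:new}
\Phi_a\Big(\big(\sigma_j\,u_{i,(a,\sigma,j)}(x)\big)_{j\in I},\ \ell_{V_a}^{\sigma,i}(x)\Big)\,.
\end{equation}
On $E_1\cap E_2$, no $x\in U$ satisfies all of these. Indeed, take $\sigma=\ell_I(x)$ and the index $i$ supplied by $E_2$. Then \eqref{eq:new} becomes $\Phi_a(\ell_I(x),\ell_{V_a}^{\sigma,i}(x))$, which is false for some $a$.

There are at most $k':=k2^kd$ constraints \eqref{eq:new}. They use disjoint families of the random literals, so they are independent. Each defines a subset of $\Sigma_N^+$ whose law is within $o(1)$ of that of $\Sigma_N^+\cap hg_aK^*$. Finally, $hg_a$ is a uniform element of $G_N$ conditioned on an event of probability $1/2$. Hence \eqref{eq:simcon} holds with $c_1=2^{-k'-1}3^{-2^kd-|\mathcal E|^d}$.\qed

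\section{Proof of Theorem \ref{thm:linear}}
We use a second moment with weights whose linear Fourier part vanishes, a device of Achlioptas and Peres \cite{AP}. For related computations see \cite{WE,LSZ}. Our weights must be allowed to change sign, because a nonzero nonnegative function supported in $\{\sum_ix_i>0\}$ always has a linear part. Even signed weights are unavailable when $K$ lies in a hyperplane such as $x_1+x_2+x_3=1$. We therefore first set some variables, by a procedure modeled on unit clause propagation (see \cite{CR}).

\subsection{Signed weights}
\begin{lemma}\label{lem:second}
Let $n\ge4$. For $a\le M$, let $w_a:\Sigma_n\to\R$ have mean $1$ and vanish outside $A_a\subset\Sigma_n^+$, and let the $h_a$ be independent and uniform in $G_n^+$. Then, for an absolute constant $C$,
\[
\P\Big(\bigcap_ah_aA_a=\varnothing\Big)\le C(\theta_1+\theta_2),\qquad\theta_1:=\frac1{\sqrt n}\sum_{a,i}\hat w_a(\{i\})^2,\quad\theta_2:=\frac1n\sum_a\|w_a\|_2^2\,.
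\]
\end{lemma}
\begin{proof}
We may assume that $\theta_1+\theta_2$ is small. Let $Z$ be the average of $\prod_a\frac12w_a(h_a^{-1}x)$ over $x\in\Sigma_n^+$. Then $\E Z=1$, and $Z=0$ if the intersection is empty. By \eqref{eq:kernel} and Lemma \ref{lem:kraw}(c),
\[
\big|\tfrac14\E[w_a(h_a^{-1}x)w_a(h_a^{-1}y)]\big|\le1+|\rho|\sum_i\hat w_a(\{i\})^2+C\|w_a\|_2^2(\rho^2+1/n)\,.
\]
Let $X=n^{-1/2}\sum_iz_i$ for $z$ uniform in $\Sigma_n$. Since $X$ is subgaussian,
\[
\operatorname{Var}Z\le2\E\big[e^{\theta_1|X|+C\theta_2(X^2+1)}-1\big]\le C'(\theta_1+\theta_2)\,.
\]
Chebyshev's inequality completes the proof.
\end{proof}

Call a nonempty $A\subset\Sigma_n$ \emph{balanced} if some $w$ vanishing outside $A$ has mean $1$, has $\hat w(\{i\})=0$ for all $i$, and has $\|w\|_2^2\le C_0\mu(A)^{-4}$. The absolute constant $C_0$ is fixed in the next proof.

\begin{lemma}\label{lem:repair}
For every nonempty $A\subset\Sigma_n$ there is a subcube of codimension $O(\mu(A)^{-2})$ on which the restriction $A'$ of $A$ is balanced, has density $\mu(A')\ge\mu(A)$, and satisfies $|\hat A'(\{i\})|\le\mu(A')/2$ for all $i$. If $A$ is not balanced, then $\mu(A')\ge\frac32\mu(A)$.
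\end{lemma}
\begin{proof}
Write $\alpha=\mu(A)$. Suppose that $A$ is unbalanced or that some $|\hat A(\{i\})|>\alpha/2$. It suffices to find a subcube of codimension $O(\alpha^{-2})$ in which $A$ has density at least $3\alpha/2$. We can then iterate, and the bounds on the codimensions form a geometric series. A large coefficient is handled by fixing $x_i$, so assume that $A$ is unbalanced.

Let $\ell(x)=1-v\cdot x$ minimize $e=\E[\one_A\ell^2]$ over $v\in\R^n$. Then $\E[\one_A\ell x_i]=0$ for all $i$, and $\E[\one_A\ell]=e$. If $e>0$, the function $w=\one_A\ell/e$ has mean $1$, no linear part, and $\|w\|_2^2=1/e$. Take $C_0=8/c_0^2$ for a small constant $c_0<1/2$. Since $A$ is unbalanced, $e\le c_0^2\alpha^4/8$. So $s=c_0\alpha^{3/2}$ satisfies $\mu(A\cap\{|\ell|>s\})\le\alpha/8$.

Theorem \ref{thm:esseen} now gives $\sum_i\min(v_i^2,s^2)\le Cs^2/\alpha^2$. Hence $J=\{i:|v_i|>s\}$ has size at most $C\alpha^{-2}$, and $\sum_{i\notin J}v_i^2\le Cc_0^2\alpha$. For small $c_0$, Chebyshev's inequality gives $\mu(|\sum_{i\notin J}v_ix_i|\ge1/2)\le\alpha/8$. Thus $A$ has mass at least $3\alpha/4$ in $\{\sum_{i\in J}v_ix_i>0\}$. This set depends only on $x_J$ and has measure at most $1/2$, so some value of $x_J$ gives density at least $3\alpha/2$.
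\end{proof}

\subsection{Setting variables}
We may assume that $\eta\le1/8$ and that $N$ is large. From now on constants depend only on $\eta$. Condition on the cosets of $G_N^+$ that contain $g_1,\dots,g_M$, so that the sets $A_a=K\cap g_a^{-1}\Sigma_N^+$ are known. We seek $x$ with $g_a^{-1}x\in A_a$ for all $a$.

Call the coordinates of $x$ \emph{variables} and those of $g_a^{-1}x$ the \emph{slots} of $a$. Each slot reads one variable, with a sign. Let $t$ be the number of variables set so far. The slots that read them are \emph{closed}. Every other slot is either \emph{pending}, meaning that a value has been promised to it, or \emph{open}. We keep the name $A_a$ for the restriction to the open slots, obtained by substituting all closed and promised values. Let $\mu_a$ be its density, and let $R$ be the total number of pending slots. To \emph{repair} $a$ is to apply Lemma \ref{lem:repair} to $A_a$ and promise the values that define the subcube.

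The \emph{reference moment} of $a$ is the end of its last repair, or the start if there has been none. Let $\bar\mu_a$ be the value of $\mu_a$ at that moment. Let $Y_a$ list the changes since then in $\mu_a$ and in the coefficients $\hat A_a(\{j\})$, all divided by $\eta\bar\mu_a$. The entry of a slot is frozen when the slot closes.

If an open slot $i$ receives the value $s$, then $Y_a$ changes by $s\Delta_i$. Here $\eta\bar\mu_a\Delta_i$ has the entries $\hat A_a(\{i\})$ and $\hat A_a(\{i,j\})$ for open $j\ne i$, and zeros elsewhere. Define
\begin{gather*}
z_a:=1-|Y_a|^2,\qquad\pi_i:=\min\{1,100|\Delta_i|^2/z_a^2\},\qquad\psi_a:=\bar\mu_a^{-5}z_a^{-2}\,,\\
\cV:=R^2+\sum_a\psi_a+C_2\Big(2-\frac tN\Big)\sum_a\mu_a^{-p_t},\qquad p_t:=7-\frac{C_1t}N\,.
\end{gather*}
The constants $C_1$, $C_2$ and a small $\theta>0$ will be chosen in this order. Starting with all slots open, repeat the following moves.
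\begin{enumerate}
\item If $R=0$ and all $A_a$ are balanced, stop with success. If $R=0$ and some $A_a$ is unbalanced, repair one such $a$.
\item If $R\ge1$, make a \emph{step}. Choose a pending slot, reveal its variable and sign, and set the variable so as to keep the promise. For every other constraint $a$, reveal the slot $i$ that reads this variable and the value $s$ that it receives. If $i$ is pending, declare a \emph{collision} and leave the data of $a$ unchanged. If $i$ is open, close it, and then repair $a$ with probability $\pi_i$, computed before the step, using an independent coin.
\end{enumerate}
Stop with failure after a step with a collision, or as soon as $t\ge\theta N$ or $\cV\ge\theta N$. For small $\theta$ we always have $t\le N/2$ and $p_t\ge6$. The coins are there to spread the repairs over time, which keeps $R$ small.

Given the past, the $g_a$ are independent and uniform subject to their cosets and the revealed slots. So in a step the pairs $(i,s)$ are independent over $a$, the slot $i$ is uniform among the $N-t$ slots that are not closed, and $s$ is an independent uniform sign.

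If $\pi_i<1$, then $|\Delta_i|<z_a/10$, and $z_a$ changes by at most $2.1|\Delta_i|<z_a/4$. Hence $|Y_a|<1$ between moves. At the reference moment, $\mu_a-|\hat A_a(\{i\})|\ge4\eta\bar\mu_a$ for all open $i$. This follows from Lemma \ref{lem:repair} after a repair, and from $\eta_1(K)\ge\eta$ and $\mu_a\le1/2$ at the start. Together with Parseval's identity, this shows that between moves
\begin{equation}\label{eq:safe}
\bar\mu_a/2\le\mu_a\le2\bar\mu_a,\qquad\mu_a-|\hat A_a(\{i\})|\ge2\eta\bar\mu_a\ge\eta\mu_a,\qquad\sum_i|\Delta_i|^2\le C/\bar\mu_a\,.
\end{equation}
In particular no $A_a$ becomes empty.

\begin{lemma}\label{lem:drift}
The constants can be chosen so that the first move does not increase $\cV$, and a step changes $\cV$ by at most $-R/4$ in conditional expectation.
\end{lemma}
\begin{proof}
Consider a step, and mark new values with a prime. The constraint that owns the chosen slot keeps its $A_a$, so it satisfies the estimates below trivially.

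\emph{Densities.} Closing slot $i$ multiplies $\mu_a$ by $1+sb_i$, where $b_i=\hat A_a(\{i\})/\mu_a$ and $|b_i|\le1-\eta$. For $0\le p\le7$, the mean of $(1+sb_i)^{-p}$ over $s$ is at most $1+Cb_i^2$. By \eqref{eq:level1}, $\sum_ib_i^2\le2\log(1/\mu_a)$. A repair does not decrease the density, so for a suitable $C_1$,
\begin{equation}\label{eq:d1}
\E(\mu_a')^{-p_{t+1}}\le\mu_a^{-p_{t+1}}\Big(1+\frac{C_1}N\log\frac1{\mu_a}\Big)\le\mu_a^{-p_t}\,.
\end{equation}

\emph{The terms $\psi_a$.} Condition on an open slot $i$. If $\pi_i<1$ and no repair occurs, then $z_a'=z_a(1-u)$ with $u=(2s\,Y_a\cdot\Delta_i+|\Delta_i|^2)/z_a$. We have $|u|\le1/4$, and so $(1-u)^{-2}\le1+2u+5u^2$. The mean of the right side over $s$ is at most $1+25|\Delta_i|^2/z_a^2=1+\pi_i/4$. If a repair occurs, then $\psi_a'\le(\eta\bar\mu_a)^{-5}$ by \eqref{eq:safe}. Therefore
\[
\E[\psi_a'-\psi_a\mid i]\le\bar\mu_a^{-5}\pi_i\big(\eta^{-5}-\tfrac34z_a^{-2}\big)\,.
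\]
The right side can be positive only if $z_a^{-2}\le\frac43\eta^{-5}$, and then $\pi_i\le C|\Delta_i|^2$. By \eqref{eq:safe},
\begin{equation}\label{eq:d2}
\E[\psi'_a-\psi_a]\le C\bar\mu_a^{-6}/N\le C'\mu_a^{-p_t}/N\,.
\end{equation}
By \eqref{eq:d1}, the last term of $\cV$ decreases in expectation by at least $C_2N^{-1}\sum_a\mu_a^{-p_t}$. This absorbs \eqref{eq:d2} if $C_2\ge C'$.

\emph{Pending slots.} Let $\xi_a$ be the number of new promises of $a$, and let $\xi=\sum_a\xi_a$. By Lemma \ref{lem:repair} and \eqref{eq:safe},
\[
\E\xi_a\le\E\xi_a^2\le C\bar\mu_a^{-4}N^{-1}\sum_i\pi_i\le C'\psi_a/N\,.
\]
The $\xi_a$ are independent, and $\sum_a\psi_a\le\cV<\theta N$. So $\E\xi\le\E\xi^2\le1/4$ for small $\theta$. Since $R'=R-1+\xi$ and $R\ge1$,
\[
\E(R')^2-R^2\le-\tfrac32R+\tfrac54\le-R/4\,.
\]

Finally, the first move increases $R^2$ by at most $C\mu_a^{-4}$ and $\psi_a$ by at most $\mu_a^{-5}$. It multiplies $\mu_a$ by at least $3/2$, so it decreases the last term of $\cV$ by at least $C_2\mu_a^{-6}/2$. The net change is negative if $C_2$ is large.
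\end{proof}

Every repair in the first move creates a pending slot, so the procedure stops within $O(N)$ moves. Initially $\mu_a\ge2\eta$, and hence $\cV\le CM$. By Lemma \ref{lem:drift} and optional stopping,
\begin{equation}\label{eq:stop}
\E\,\cV_{\rm end}+\tfrac14\,\E\sum_{\rm steps}R\le CM\,.
\end{equation}
A step has a collision with conditional probability at most $2R/N$, and $R\ge1$ at every step. Thus \eqref{eq:stop} shows that each of the three kinds of failure has probability $O(M/N)$.

On success, all promises have been kept and $n\ge N/2$ variables remain. Each $A_a$ is a balanced subset of a parity class of an $n$-dimensional cube. The unrevealed parts of the $g_a$ are independent, and each is uniform among the isometries that map this class onto the set of extensions of our assignment lying in $\Sigma_N^+$. Lemma \ref{lem:second} applies with $\theta_1=0$. It shows that the conditional probability of having no solution is at most $CN^{-1}\sum_a\mu_a^{-4}\le C\cV_{\rm end}/N$. By \eqref{eq:stop}, this has expectation $O(M/N)$.\qed

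\section{Proof of Theorem \ref{thm:iff}}
Since $|\eta_j(K)-\eta_j(K')|\le\mu(K\triangle K')$, Theorem \ref{thm:main} shows that (i) implies (ii). Clearly (ii) implies (iii).

Suppose that (i) fails. Pass to a subsequence along which $\eta_0,\eta_1,\eta_2$ converge and $\eta(K_N)\to0$. Let $j$ be the smallest index with $\eta_j(K_N)\to0$, and let $F$ be a flat of type $j$ attaining $\eta_j(K_N)$. Put $K_N'=K_N\setminus F$ along the subsequence and $K_N'=K_N$ elsewhere. Below, $U_\lambda$ refers to $K'_N$, and $N$ runs along the subsequence.

There is a constant $C$ such that, for all $\alpha>0$ and large $N$,
\begin{equation}\label{eq:conv}
\P(U_{\alpha N^{j/2}}=\varnothing)\le C\alpha\,.
\end{equation}
For $j=0$, this holds because at least one copy is needed. For $j=1$, $\eta_0(K'_N)$ is bounded below. We condition on the cosets of the $g_a$ and apply Lemma \ref{lem:second} with $A_a=K_N'\cap g_a^{-1}\Sigma_N^+$ and $w_a=\one_{A_a}/\mu(A_a)$, after a sign change if necessary. For $j=2$, $\eta_1(K_N')$ is bounded below and Theorem \ref{thm:linear} applies.

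On the other hand, $U_\lambda$ avoids $gF$ for every $g\in\omega_\lambda$, and these sets form a Poisson process of uniform intensity on the flats of type $j$. Take $\lambda=\alpha N^{j/2}$. If $j=0$, both parity classes occur with probability $(1-e^{-\alpha/2})^2$. If $j\ge1$, there are $4\binom Nj$ flats. A parity class is covered as soon as, for some $S$, its two flats $\chi_S=\pm1$ both occur. This has probability tending to $1-e^{-j!\alpha^2/16}$, independently for the two classes. In every case, $\liminf_N\P(U_{\alpha N^{j/2}}=\varnothing)>0$ for each $\alpha>0$.

Choose $\alpha=1/(4C)$. For a sufficiently small fixed $\epsilon$, we obtain $\lambda_{K_N'}(\epsilon)\le\alpha N^{j/2}$, while \eqref{eq:conv} gives $\lambda_{K_N'}(1-\epsilon)\ge2\alpha N^{j/2}$. So $(K_N')$ does not have a sharp threshold, and (iii) fails.\qed

\end{document}
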